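\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Two Mutual Projections Widen the Adaptive Stepsize Range of AdaBelief under Gaussian Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Aida optimizer projects the gradient and its first momentum onto each other $K$ times in order to make the adaptive stepsizes of AdaBelief more compact. The projections also push the second momentum towards the floor set by $\epsilon$. We ask whether they compress the stepsize range beyond what retuning $\epsilon$ achieves, and answer this for a layer driven by stationary gradient noise. Firstly, for white Gaussian noise with independent coordinates and even $K$, they do the opposite. If $2K\beta_1^2\geq 1$, they strictly widen the range, in every dimension and for all unequal noise variances. The threshold is sharp, and for the recommended $K=2$ it reads $\beta_1\geq 1/2$. Secondly, we find the leading effect of non-Gaussian or correlated noise in wide layers. Positive excess kurtosis and negative temporal correlation widen the range, and the opposite signs narrow it. Thirdly, under white Gaussian noise an odd $K$ can reduce the range to the order of its square root and no further. Such a reduction requires the effective rank of the noise to be at most about two.
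\end{abstract}

\section{Introduction}

Adaptive optimizers such as Adam \cite{Adam} give each parameter of a deep neural network (DNN) its own stepsize. They sometimes generalize worse than stochastic gradient descent with momentum \cite{Wilson}, which has prompted methods that keep the stepsizes close together. AdaBound \cite{AdaBound} clips them. RAdam \cite{RAdam} controls their variance, which it computes in a model with independent zero-mean Gaussian gradients.

Zhang, Niwa and Kleijn \cite{Aida} proposed a geometric approach, called Aida. Let $\bs g_t\in\mathbb R^d$ be the stochastic gradient of one neural layer and $\bs m_t$ its first momentum. Starting from $(\bs m_t^{(0)},\bs g_t^{(0)})=(\bs m_t,\bs g_t)$, Aida performs $K$ mutual projections
\begin{align}
\bs m_t^{(k+1)}=\frac{\langle \bs m_t^{(k)},\bs g_t^{(k)}\rangle}{\|\bs g_t^{(k)}\|^2+\xi}\,\bs g_t^{(k)},\qquad
\bs g_t^{(k+1)}=\frac{\langle \bs m_t^{(k)},\bs g_t^{(k)}\rangle}{\|\bs m_t^{(k)}\|^2+\xi}\,\bs m_t^{(k)},
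\label{eq:proj}
\end{align}
where $\xi=10^{-20}$ guards the division. With the residual $\bs r_{K,t}=\bs m_t^{(K)}-\bs g_t^{(K)}$ and $\bs m_0=\bs v_0=\bs 0$, the updates are
\begin{align}
[\textbf{Aida}]\;\left\{\begin{array}{l}
\bs m_t=\beta_1\bs m_{t-1}+(1-\beta_1)\bs g_t\\
\bs v_t=\beta_2\bs v_{t-1}+(1-\beta_2)\bs r_{K,t}^2+\epsilon,\qquad \tilde{\bs v}_t=\bs v_t/(1-\beta_2^t)\\
\bs\theta_t=\bs\theta_{t-1}-\frac{\eta_t}{1-\beta_1^t}\,\bs m_t/\sqrt{\tilde{\bs v}_t}.
\end{array}\right.
\label{eq:aida}
\end{align}
The case $K=0$ is AdaBelief \cite{AdaBelief}, without the second $\epsilon$ that is also neglected in \cite{Aida}. The recommended value is $K=2$.

The rationale given in \cite{Aida} is that the projections shorten the residual, so that all the stepsizes move towards a common upper bound determined by $\epsilon$. SET-Adam \cite{SET} applies the same reasoning to a double projection of $\bs v_t$. This reasoning is correct, but it applies equally to multiplying $\bs m_t-\bs g_t$ by a small constant, which is merely a change of $(\eta_t,\epsilon)$. The placement and tuning of $\epsilon$ are known to affect comparisons between optimizers \cite{EAdam,Choi}. It is therefore natural to ask: \emph{do the projections suppress the range by more than a constant multiplier would?}

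We know of no earlier treatment of this question. The closest calculation is in \cite{AGAM}, which shows, for a different optimizer, that the cosine between $\bs m_t$ and $\bs g_t$ concentrates under isotropic Gaussian noise in high dimension. The range, however, is determined by the dependence between that cosine and the individual coordinates when the noise is anisotropic. Our answer has three parts.

Firstly, we consider white Gaussian noise with independent coordinates and even $K$. If $2K\beta_1^2\geq1$, the interval spanned by the stepsizes of Aida strictly contains the interval obtained from the matching constant multiplier (Theorem~\ref{thm:even}). This holds for every dimension, every set of unequal variances and every $\epsilon$. It fails when $2K\beta_1^2<1$. All the experiments with $K=2$ in \cite{Aida} use a $\beta_1$ that meets the condition.

Secondly, we show that white Gaussian noise is a borderline case. For more general noise of large effective rank $\nu$, the logarithm of the range changes by a term of order $1/\nu$. We compute its coefficient, which vanishes for white Gaussian noise (Theorem~\ref{thm:wide}).

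Thirdly, we show that odd $K$ acts through a different mechanism. Its second momentum is comparable to the spatial sign covariance matrix \cite{DVF,DTV} of the noise, and this gives a sharp square-root law for the range (Theorem~\ref{thm:odd}). As $K\to\infty$ with the noise fixed, both parities widen the range (Theorem~\ref{thm:large}).

\noindent\textbf{Notations}: Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\hat{\bs y}=\bs y/\|\bs y\|$. The $i$th element of $\bs y$ is $\bs y[i]$ or $y_i$. Squares, roots and quotients of vectors are elementwise, and $\preceq$ is the positive semidefinite order. We put
\[
\beta=\beta_1\in(0,1),\qquad \rho=\sqrt{1-\beta^2},\qquad \kappa=\sqrt{\frac{1-\beta}{1+\beta}},\qquad \bar\epsilon=\frac{\epsilon}{1-\beta_2}.
\]
The noise covariance $\Sigma$ has eigenvalues $\lambda_1\geq\dots\geq\lambda_d>0$, where $d\geq2$. Its trace is $\tau$ and its effective rank is $\nu=\tau/\lambda_1$. A diagonal $\Sigma$ is always ordered as $\diag(\lambda_1,\dots,\lambda_d)$.

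\section{Impact of the Projections on the Second Momentum}

We set $\xi=0$ throughout.\footnote{For $\xi>0$ the projected vectors are no longer than the original ones. Dominated convergence then shows that the matrix $V_K$ in (\ref{eq:V}) is continuous at $\xi=0$. For fixed noise and $K$, our strict inequalities therefore persist for all small $\xi$.} If $\bs m_t\perp\bs g_t$, all the projected vectors are taken to be zero. The projections then have a closed form that depends on the parity of $K$.

\begin{lemma}\label{lem:closed}
Let $\bs m,\bs g\neq\bs 0$ and $c=\langle\hat{\bs m},\hat{\bs g}\rangle$. The residual after $K$ projections is
\begin{align}
\bs r_K=\begin{cases}c^K(\bs m-\bs g),&K\text{ even},\\ c^K\big(\|\bs m\|\hat{\bs g}-\|\bs g\|\hat{\bs m}\big),&K\text{ odd}.\end{cases}
\label{eq:closed}
\end{align}
In both cases $\|\bs r_K\|=|c|^K\|\bs m-\bs g\|$.
\end{lemma}
\begin{proof}
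Assume $c\neq0$. One projection gives the pair $(c\|\bs m\|\hat{\bs g},\,c\|\bs g\|\hat{\bs m})$, whose cosine is again $c$. A second gives $(c^2\bs m,c^2\bs g)$, and (\ref{eq:closed}) follows by induction. Expanding the squared norms gives the last claim.
\end{proof}

\begin{remark}
Suppose that $\bs g_t\perp\bs m_{t-1}$ and $\|\bs m_t\|=\|\bs m_{t-1}\|>0$, which idealizes high-dimensional noise. Then $\langle\bs m_t,\bs g_t\rangle=(1-\beta)\|\bs g_t\|^2=(1+\beta)\|\bs m_t\|^2$, so $c=\rho$ and
\[
\bs r_{K,t}=-\frac{\beta\rho^K}{1-\beta}(\bs m_t-\bs m_{t-1})\quad(K\text{ even}),\qquad
\bs r_{K,t}=-\beta\rho^{K-1}(\bs m_t+\bs m_{t-1})\quad(K\text{ odd}).
\]
An odd number of projections thus turns a difference of successive momenta into their sum.
\end{remark}

Next, we specify the gradients. We consider the late phase of training, where
\begin{align}
\bs g_t=\bs\mu_t+\bs n_t,\qquad \E\|\bs\mu_t\|^2\to0 .
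\label{eq:model}
\end{align}
The signal $\bs\mu_t$ is square integrable and may depend arbitrarily on the iterates. The noise $(\bs n_t)_{t\in\mathbb Z}$ is stationary and ergodic, with mean zero and covariance $\Sigma$. We call it \emph{white Gaussian} if the $\bs n_t$ are independent $N(\bs0,\Sigma)$ vectors. Vectors without a time index refer to the stationary pair
\[
\bs g=\bs n_0,\qquad \bs m=(1-\beta)\sum_{j\geq0}\beta^j\bs n_{-j},
\]
both assumed to be nonzero almost surely. With $c$ and $\bs r_K$ as in Lemma~\ref{lem:closed}, define
\begin{align}
V_K=\E[\bs r_K\bs r_K^{\top}].
\label{eq:V}
\end{align}

\begin{lemma}\label{lem:limit}
Under (\ref{eq:model}), $\E\tilde{\bs v}_t[i]\to V_K[i,i]+\bar\epsilon$ for every $\beta_2\in(0,1)$. Furthermore,
\[
\lim_{\beta_2\uparrow1}\ \limsup_{t\to\infty}\ \E\big|\tilde{\bs v}_t[i]-\bar\epsilon-V_K[i,i]\big|=0 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:limit}. In view of the lemma, we define the \emph{stationary stepsizes} and the \emph{range} by
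\begin{align}
\alpha_K[i]=\frac{\eta}{\sqrt{V_K[i,i]+\bar\epsilon}},\qquad
R_K=\left(\frac{\max_iV_K[i,i]}{\min_iV_K[i,i]}\right)^{1/2}.
\label{eq:range}
\end{align}
That is, $R_K$ is the ratio of the largest to the smallest stationary stepsize when the floor $\bar\epsilon$ is absent.

\section{Range Analysis}

\subsection{Motivation}

By Lemma~\ref{lem:closed}, the projections multiply the squared length of the residual by $c^{2K}$. The natural baseline replaces this random factor by its mean $\Phi=\E c^{2K}$. Its stationary stepsizes are
\begin{align}
\alpha'[i]=\frac{\eta}{\sqrt{\Phi V_0[i,i]+\bar\epsilon}},
\label{eq:baseline}
\end{align}
which are those of AdaBelief with parameters $(\eta/\sqrt\Phi,\epsilon/\Phi)$. The baseline has the same upper bound $\eta/\sqrt{\bar\epsilon}$ as Aida, and its range in the sense of (\ref{eq:range}) is $R_0$.

Two symmetries will be used for white Gaussian noise. The residual commutes with orthogonal maps, so $V_K$ can be computed in an eigenbasis of $\Sigma$. In that basis $V_K$ is diagonal, since changing the sign of a coordinate preserves the law of the noise. In addition, $\bs u=\bs m/\kappa$ and $\bs g$ are jointly Gaussian with
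\begin{align}
\E[\bs u\bs u^\top]=\E[\bs g\bs g^\top]=\Sigma,\qquad \E[\bs u\bs g^\top]=\rho\Sigma .
\label{eq:ug}
\end{align}
Exchanging $\bs u$ and $\bs g$ therefore preserves both their joint law and $c$.

\subsection{An even number of projections}

\begin{theorem}\label{thm:even}
Suppose the noise is white Gaussian and $K\geq2$ is even.

(a) Let $2K\beta^2\geq1$, and let $\Sigma$ be diagonal with $\lambda_1>\lambda_d$. Then
\begin{align}
V_K[1,1]>\Phi V_0[1,1],\qquad V_K[d,d]<\Phi V_0[d,d].
\label{eq:main}
\end{align}
Consequently $R_K>R_0$, and $\alpha_K[1]<\alpha'[i]<\alpha_K[d]$ for all $i$ and all $\epsilon\geq0$.

(b) Let $2K\beta^2\geq1$, and let $\Sigma$ be arbitrary. If $\lambda_1>\lambda_d$, then $V_K$ has a larger condition number than $V_0$. There is a constant $C$, depending only on $K$ and $\beta$, such that
\begin{align}
\rho^{2K}V_0\preceq V_K\preceq\min\{1,\rho^{2K}+C/\nu\}\,V_0 .
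\label{eq:sandwich}
\end{align}

(c) If $2K\beta^2<1$, then $R_K<R_0$ for some $d$ and some diagonal $\Sigma$.
\end{theorem}

\begin{proof}
We work in an eigenbasis of $\Sigma$. The plan is to write $c^{2K}$ as a subharmonic function of a rotationally symmetric point in the unit disc. This reduces (\ref{eq:main}) to a monotonicity property of weighted chi-square sums.

\emph{Step 1: the gain of each coordinate.} By (\ref{eq:ug}), there are independent standard normal variables $X_i,Y_i$ with
\[
u_i=\sqrt{\lambda_i}\Big(\sqrt{\tfrac{1+\rho}2}X_i+\sqrt{\tfrac{1-\rho}2}Y_i\Big),\qquad
g_i=\sqrt{\lambda_i}\Big(\sqrt{\tfrac{1+\rho}2}X_i-\sqrt{\tfrac{1-\rho}2}Y_i\Big).
\]
Put $W_i=(X_i^2+Y_i^2)/2$, which is exponential with mean one, and $Z_i=(X_i+\mathrm iY_i)^2/2$. Then
\begin{align}
u_i^2,\ g_i^2=\lambda_i(W_i+\rho\operatorname{Re}Z_i\pm\beta\operatorname{Im}Z_i),\qquad
u_ig_i=\lambda_i(\rho W_i+\operatorname{Re}Z_i).
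\label{eq:products}
\end{align}
We have $V_K[i,i]=\E[c^{2K}(\kappa u_i-g_i)^2]$. Average this over the exchange of $\bs u$ and $\bs g$, and use $1+\kappa^2=2/(1+\beta)$ and $\kappa=\rho/(1+\beta)$. The result is
\[
V_K[i,i]=\frac{\E[c^{2K}(u_i^2+g_i^2-2\rho u_ig_i)]}{1+\beta}=\frac{2\beta^2\lambda_i}{1+\beta}\,\E[c^{2K}W_i].
\]
The same formula holds for $K=0$. Hence $V_0=2\beta^2\Sigma/(1+\beta)$, and the gain of coordinate $i$ is
\begin{align}
a_i:=V_K[i,i]/V_0[i,i]=\E[c^{2K}W_i].
\label{eq:gain}
\end{align}

\emph{Step 2: a subharmonic function.} Let $N=\sum_k\lambda_kZ_k$, $T=\sum_k\lambda_kW_k$ and $z=x+\mathrm iy=N/T$. Given all the $W_k=|Z_k|$, the phases of the $Z_k$ are independent and uniform. Thus $|z|<1$ almost surely, and the conditional law of $z$ is rotationally symmetric. Summing (\ref{eq:products}) over $i$ gives $c^{2K}=F(z)$, where
\[
F(z)=\frac{(\rho+x)^{2K}}{(A_+A_-)^K},\qquad A_\pm=1+\rho x\pm\beta y .
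\]
Since $A_+A_-=(\rho+x)^2+\beta^2(1-|z|^2)$, the function $F$ is smooth on the open unit disc and takes values in $[0,1]$.

\begin{lemma}\label{lem:sub}
The Laplacian of $F$ satisfies $\Delta F(0)=2K\rho^{2K-2}\beta^2(2K\beta^2-1)$. If $2K\beta^2\geq1$, then $\Delta F>0$ almost everywhere in the disc.
\end{lemma}
\begin{proof}
For $x\neq-\rho$, put $p_0=1/(\rho+x)$, $p_1=(A_+^{-1}+A_-^{-1})/2$ and $p_2=(A_+^{-1}-A_-^{-1})/2$. The gradients of $A_\pm$ are unit vectors, so
\[
\nabla\log F=2K(p_0-\rho p_1,\,-\beta p_2),\qquad \Delta\log F=2K(p_1^2+p_2^2-p_0^2).
\]
Substituting into $\Delta F/F=\Delta\log F+\|\nabla\log F\|^2$ and completing the square yields
\[
\frac{\Delta F}{2KF}=(2K-1)\Big(p_0-\frac{2K\rho}{2K-1}p_1\Big)^2+\frac{2K\beta^2-1}{2K-1}\,p_1^2+(1+2K\beta^2)p_2^2 .
\]
If $2K\beta^2\geq1$, this is positive whenever $y\neq0$. The value at the origin follows from $(p_0,p_1,p_2)=(1/\rho,1,0)$.
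\end{proof}

Let $\psi(s)$ be the mean of $F$ over the circle $|z|=s$. Rotational symmetry gives
\begin{align}
\Phi=\E\psi(|z|),\qquad a_i=\E[\psi(|z|)W_i].
\label{eq:radial}
\end{align}
Since $F$ is smooth and bounded, we also have, uniformly on $[0,1)$,
\begin{align}
\psi(s)=\rho^{2K}+\tfrac14\Delta F(0)s^2+O(s^3).
\label{eq:taylor}
\end{align}
In Steps 3--5 we assume $2K\beta^2\geq1$. Green's formula $2\pi s\psi'(s)=\int_{|z|<s}\Delta F$ then shows that $s\psi'(s)$ is positive and strictly increasing on $(0,1)$.

\emph{Step 3: from the radius to one coordinate.} Define
\[
h(s)=\psi(0)+\int_0^{\pi/2}s\,\psi'(s\sin\phi)\,d\phi,\qquad 0\leq s<1 .
\]
This function is continuous and positive. It is strictly increasing because $s\psi'(s)$ is. It solves Schl\"omilch's equation \cite[\S11.81]{WW}
\begin{align}
\psi(s)=\frac2\pi\int_0^{\pi/2}h(s\sin\phi)\,d\phi .
\label{eq:schl}
\end{align}
Indeed, (\ref{eq:schl}) is clear for constant $\psi$. For $\psi(s)=s^n$ it is the Wallis identity $nI_{n-1}I_n=\pi/2$, where $I_n=\int_0^{\pi/2}\sin^n\phi\,d\phi$. The general case follows by polynomial approximation in $C^1[0,s]$.

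By (\ref{eq:schl}) and rotational symmetry, we may replace $\psi(|z|)$ by $h(|x|)$ in both formulas of (\ref{eq:radial}). Let $Q=\sum_k\lambda_kX_k^2$ and $Q'=\sum_k\lambda_kY_k^2$. Their logarithms $L$ and $L'$ are independent, with a common continuous positive density $\ell$. Moreover,
\[
x=\frac{Q-Q'}{Q+Q'}=\tanh\frac{L-L'}2 .
\]
Put $H(v)=h(\tanh(v/2))$ for $v\geq0$. Exchanging the $X_k$ with the $Y_k$ allows us to replace $W_i$ by $X_i^2$, so that
\begin{align}
a_i-\Phi=\E\big[(X_i^2-1)H(|L-L'|)\big]=\int_0^\infty\E\big[(X_i^2-1)\mathbf 1\{|L-L'|>v\}\big]\,dH(v).
\label{eq:layer}
\end{align}
Fubini's theorem applies because $\E[(X_i^2+1)H(|L-L'|)]=a_i+\Phi\leq2$.

\emph{Step 4: the shares of the extreme coordinates.} Given $Q=q$, the unit vector $\bs w$ with $w_k=\sqrt{\lambda_k/Q}\,X_k$ has the Bingham density \cite{Bingham} proportional to $\exp(-q\sum_kb_kw_k^2)$. Here $b_k=1/(2\lambda_k)$, so $b_1\leq\dots\leq b_d$. Let $P_i(q)$ be the mean of $w_i^2$ under this density. The next lemma is in the spirit of Efron's monotonicity theorem \cite{Efron}, but concerns shares of a sum. We give a direct proof.

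\begin{lemma}\label{lem:bingham}
The function $P_1$ is nondecreasing. If $b_1<b_d$, then $P_1$ is strictly increasing and $P_d$ is strictly decreasing.
\end{lemma}
\begin{proof}
Given $w_j^2=s$, the other coordinates equal $\sqrt{1-s}\,\bs w'$. The unit vector $\bs w'$ has the Bingham law with coefficients $(b_k)_{k\neq j}$ and with $q(1-s)$ in place of $q$.

For $P_1$ we use induction on $d$, starting from $P_1\equiv1$ in dimension one. For $j\neq1$,
\[
\E[w_1^2\mid w_j^2=s]=(1-s)\tilde P_1(q(1-s)),
\]
where $\tilde P_1$ is positive and, by induction, nondecreasing. The right side is strictly decreasing in $s$, so $\Cov(w_1^2,w_j^2)<0$. Since $\sum_jw_j^2=1$, differentiation gives
\[
P_1'(q)=-\sum_{j\neq1}(b_j-b_1)\Cov(w_1^2,w_j^2).
\]
This is nonnegative, and it is positive if $b_1<b_d$.

For $P_d$, let $U(\bs w)=\sum_{k<d}(b_d-b_k)w_k^2$. The density is proportional to $e^{qU}$, so $P_d'(q)=\Cov(w_d^2,U)$. We have
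\[
\E[U\mid w_d^2=s]=(1-s)\tilde U(q(1-s)),
\]
where $\tilde U(q)$ is the mean of $U(\bs w')$ under the density proportional to $e^{qU(\bs w')}$. It is positive if $b_1<b_d$, and it is nondecreasing because its derivative is a variance. The conditional mean is thus strictly decreasing in $s$, and $P_d'<0$.
\end{proof}

To apply the lemma, let $\varphi$ be smooth with compactly supported derivative. Gaussian integration by parts gives
\[
\E[(X_i^2-1)\varphi(L)]=2\E\big[\varphi'(L)\lambda_iX_i^2/Q\big]=2\int\varphi'(s)P_i(e^s)\ell(s)\,ds .
\]
Letting $\varphi$ tend to a unit step, we obtain
\[
\E[(X_i^2-1)\mathbf 1\{L>s\}]=-\E[(X_i^2-1)\mathbf 1\{L<s\}]=2P_i(e^s)\ell(s).
\]
Conditioning on $L'$ and using these two identities at $s=L'+v$ and $s=L'-v$ yields
\begin{align}
\E\big[(X_i^2-1)\mathbf 1\{|L-L'|>v\}\big]=2\int\ell(s)\ell(s+v)\big[P_i(e^{s+v})-P_i(e^s)\big]\,ds .
\label{eq:key}
\end{align}
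If $\lambda_1>\lambda_d$ and $v>0$, Lemma~\ref{lem:bingham} shows that (\ref{eq:key}) is positive for $i=1$ and negative for $i=d$. Since $H$ is strictly increasing, (\ref{eq:layer}) gives $a_1>\Phi>a_d$. This is (\ref{eq:main}). The rest of (a) and the claim on condition numbers follow because $V_0$ is proportional to $\Sigma$.

\emph{Step 5: the bounds (\ref{eq:sandwich}).} As $\psi$ is increasing, we have $\rho^{2K}\leq\psi\leq1$, and so $\rho^{2K}\leq a_i\leq1$. Next, $\tau|z|\leq|N|+|T-\tau|$. Independence and the moments $\E W_i^n=n!$ give
\[
\E[W_i|N|^2]\leq6\sum_k\lambda_k^2,\qquad \E[W_i(T-\tau)^2]\leq3\sum_k\lambda_k^2 .
\]
Hence $\E[W_i|z|^2]\leq18\sum_k\lambda_k^2/\tau^2\leq18/\nu$. Together with (\ref{eq:radial}) and (\ref{eq:taylor}), this yields $a_i\leq\rho^{2K}+C/\nu$ and proves (b).

\emph{Step 6: sharpness.} Let $2K\beta^2<1$, so that $\Delta F(0)<0$. Take $\lambda_1=\sigma$ and $\lambda_2=\dots=\lambda_d=1/(d-1)$, which makes $a_2=\dots=a_d$. As $d\to\infty$, the law of large numbers gives $|z|\to s_\sigma=\sigma W_1/(1+\sigma W_1)$. By dominated convergence, $a_1$ and $a_2$ tend to the positive limits $\E[\psi(s_\sigma)W_1]$ and $\E\psi(s_\sigma)$. By (\ref{eq:taylor}), their difference is
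\[
\tfrac14\Delta F(0)\sigma^2\,\E[W_1^2(W_1-1)]+O(\sigma^3)=\Delta F(0)\sigma^2+O(\sigma^3).
\]
Fix $\sigma$ so small that this is negative. For large $d$ we then have $1<\lambda_1a_1/(\lambda_2a_2)<\lambda_1/\lambda_2$, that is, $R_K<R_0$.
\end{proof}

\begin{remark}
The restriction to the two extreme coordinates in (\ref{eq:main}) is necessary. Let $d=3$, fix $\lambda_1>\lambda_2$, and let $\lambda_3\to0$. Then $a_3$ tends to the value of $\Phi$ for $d=2$, while $a_2$ tends to a smaller value by (\ref{eq:main}). The second and third stepsizes therefore move closer together, although the range grows.
\end{remark}

\begin{remark}
Different layers have different values of $\Phi$, so the range over a whole network can move in either direction. By (\ref{eq:sandwich}), it changes by a factor of at most $\rho^{-K}$. The factor is $1+O(1/\nu)$ if every layer has effective rank at least $\nu$.
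\end{remark}

\subsection{Non-Gaussian and correlated noise}

We now examine how the direction of the effect depends on the noise. Let $(\zeta_t)$ be a scalar stationary process with $\E\zeta_t=0$, $\E\zeta_t^2=1$, $\E\zeta_t^{10}<\infty$ and $|\E\zeta_t\zeta_{t-1}|<1$. Denote its first momentum by $\bar\zeta_t=(1-\beta)\sum_{j\geq0}\beta^j\zeta_{t-j}$. The quantity $\chi=\E[\zeta_t\bar\zeta_{t-1}]$ measures its temporal correlation.

\begin{theorem}\label{thm:wide}
Suppose the $d$ processes $(\bs n_t[i]/\sqrt{\lambda_i})_t$ are independent copies of $(\zeta_t)$, and $K\geq2$ is even. There is a constant $\Gamma$, depending only on $\beta$ and the law of $(\zeta_t)$, such that as $\nu\to\infty$,
\begin{align}
\log\frac{R_K}{R_0}=\frac{K\Gamma}{2\nu}\Big(1-\frac{\lambda_d}{\lambda_1}\Big)+O(\nu^{-2}),
\label{eq:wide}
\end{align}
uniformly in $d$ and $\Sigma$. If the $\zeta_t$ are independent, then
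\begin{align}
\Gamma=\frac{\beta^3(1+\beta)}{1+\beta^2}\,(\E\zeta_t^4-3).
\label{eq:kurt}
\end{align}
If $(\zeta_t)$ is a Gaussian process, then $\Gamma$ has the sign of $-\chi$.
\end{theorem}

\begin{proof}
Write $\zeta=\zeta_0$, $\bar\zeta=\bar\zeta_0$, $D=\zeta-\bar\zeta$ and $b=\beta\chi/(1-\beta)$. Stationarity and the recursion $\bar\zeta=\beta\bar\zeta_{-1}+(1-\beta)\zeta$ give
\begin{align}
\begin{gathered}
\E\bar\zeta^2=\kappa^2(1+2b),\qquad \E[\bar\zeta\zeta]=(1-\beta)(1+b),\\
\E[\zeta D]=\beta(1-\chi),\qquad \E[\bar\zeta D]=\kappa^2\beta(1-\chi),\qquad \E D^2=\frac{2\beta^2(1-\chi)}{1+\beta},\\
\E(\bar\zeta+\bar\zeta_{-1})^2=\frac{2(1-\beta)}{\beta}\big(\beta+(1+\beta)b\big).
\end{gathered}
\label{eq:moments}
\end{align}
An almost sure identity $\bar\zeta_t=\pm\bar\zeta_{t-1}$ would imply $\zeta_t=\pm\zeta_{t-1}$, which is excluded. Since $D$ is a nonzero multiple of $\bar\zeta-\bar\zeta_{-1}$, it follows that $1+2b$, $1+b$, $1-\chi$ and $\beta+(1+\beta)b$ are all positive.

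Let $\bs\Xi=(\bar\zeta^2,\zeta^2,\bar\zeta\zeta)$, $\bs G^*=\E\bs\Xi$ and $B=D^2/\E D^2$. Let $(\bs\Xi_k,B_k)$ be the copy of $(\bs\Xi,B)$ that belongs to coordinate $k$. Put $p_k=\lambda_k/\tau\leq1/\nu$ and $\bs G=\sum_kp_k\bs\Xi_k$. Then $c^{2K}=f(\bs G)$ with $f(\bs G)=(G_3^2/(G_1G_2))^K$, and
\[
a_i=V_K[i,i]/V_0[i,i]=\E[f(\bs G)B_i].
\]
Choose a smooth compactly supported $\tilde f$ that equals $f$ near $\bs G^*$. Since $0\leq f(\bs G)\leq1$, we have $|f(\bs G)-\tilde f(\bs G)|\leq C'\|\bs G-\bs G^*\|^4$ for a constant $C'$.

The vector $\bs G^{(i)}=\bs G-p_i(\bs\Xi_i-\bs G^*)$ is independent of coordinate $i$ and has mean $\bs G^*$. Because $\sum_kp_k^2\leq1/\nu$, its second and fourth central moments are $O(\nu^{-1})$ and $O(\nu^{-2})$. The tenth-moment assumption then gives $\E[(1+B_i)\|\bs G-\bs G^*\|^4]=O(\nu^{-2})$. We may therefore replace $f$ by $\tilde f$ and expand around $\bs G^{(i)}$:
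\[
a_i-\Phi=p_i\big\langle\E\nabla\tilde f(\bs G^{(i)}),\,\Cov(\bs\Xi,B)\big\rangle+O(\nu^{-2}).
\]
Expanding around $\bs G^*$ gives $\E\nabla\tilde f(\bs G^{(i)})=\nabla f(\bs G^*)+O(\nu^{-1})$ and $\Phi=f(\bs G^*)+O(\nu^{-1})$, where $f(\bs G^*)>0$. Hence
\begin{align}
\log\frac{a_i}\Phi=K\Gamma p_i+O(\nu^{-2}),\qquad
\Gamma=\Cov\Big(\frac{2\bar\zeta\zeta}{\E[\bar\zeta\zeta]}-\frac{\bar\zeta^2}{\E\bar\zeta^2}-\zeta^2,\ B\Big).
\label{eq:Gamma}
\end{align}
For $\nu>K|\Gamma|$, the function $\log p+K\Gamma p$ is increasing on $(0,1/\nu]$. The extremes of $\log V_K[i,i]$ are thus attained at $i=1$ and $i=d$, up to $O(\nu^{-2})$. This proves (\ref{eq:wide}).

For a Gaussian process we use $\Cov(JJ',D^2)=2\E[JD]\E[J'D]$ for $J,J'\in\{\zeta,\bar\zeta\}$. With (\ref{eq:moments}), this gives
\begin{align}
\Gamma=(1-\chi)\Big[\frac2{1+b}-\frac{1-\beta}{1+2b}-(1+\beta)\Big]
=-\frac{2b(1-\chi)\big(\beta+(1+\beta)b\big)}{(1+b)(1+2b)},
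\label{eq:gauss}
\end{align}
which has the sign of $-\chi$.

For independent $\zeta_t$, the covariance has the additional term $(\E\zeta^4-3)\sum_jJ_jJ_j'D_j^2$, where a subscript $j$ denotes the coefficient of $\zeta_{-j}$. The contribution (\ref{eq:gauss}) vanishes because $\chi=0$. We have $D_0=\beta$ and $D_j=-(1-\beta)\beta^j$ for $j\geq1$. Therefore
\[
\Gamma\,\E D^2=(\E\zeta^4-3)\Big[\beta^2(2-\rho^2-1)-\rho^2(1-\beta)^2\sum_{j\geq1}\beta^{4j}\Big]=(\E\zeta^4-3)\frac{2\beta^5}{1+\beta^2}.
\]
Dividing by $\E D^2=2\beta^2/(1+\beta)$ gives (\ref{eq:kurt}).
\end{proof}

As an example, consider a layer with $\lambda_1\geq2\lambda_d$ and large $\nu$. Independent Laplace noise widens its range for every $\beta$, while independent uniform noise narrows it. Gaussian noise with $\chi>0$ also narrows it. Thus neither Gaussianity nor whiteness can be dropped from Theorem~\ref{thm:even}(a). In all these cases the relative change is only $O(1/\nu)$.

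\subsection{An odd number of projections}

Let $S=\E[\hat{\bs g}\hat{\bs g}^\top]$ be the spatial sign covariance matrix of $N(\bs0,\Sigma)$. It has the same eigenvectors as $\Sigma$. By \cite[Proposition~3]{DTV}, its eigenvalues are
\begin{align}
\delta_i=\frac{\lambda_i}2\int_0^\infty\frac{ds}{(1+\lambda_is)\prod_{k}(1+\lambda_ks)^{1/2}} .
\label{eq:delta}
\end{align}
For $d=2$ it is known that $\delta_1/\delta_2=\sqrt{\lambda_1/\lambda_2}$ (see \cite{DVF}). Part (a) of the next theorem connects Aida to $S$. Parts (b) and (c) then follow from elementary estimates of (\ref{eq:delta}), for which we claim no novelty.

\begin{theorem}\label{thm:odd}
Suppose the noise is white Gaussian and $K$ is odd. Put $M=\rho^2\Sigma+\beta^2\tau S$, $\omega=\min\{\rho^2,1/2\}$ and $\gamma=\omega^{K/2}(1-\kappa)/(1+\kappa)$.

(a) For every $\Sigma$,
\[
(1-\kappa)^2\omega^KM\preceq V_K\preceq(1+\kappa)^2M,\qquad \beta^2\tau S\preceq M\preceq3\tau S .
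\]

(b) For diagonal $\Sigma$, we have $R_K\geq\gamma\sqrt{R_0}$. If also $d=2$, then $R_K\leq\sqrt{3R_0}/(\beta\gamma)$.

(c) For every $\Sigma$ with $\nu>2$, we have $R_K\geq\gamma\sqrt{\frac{\nu-2}{\nu+2}}\,R_0$. On the other hand, $R_K/R_0\to0$ for $\Sigma=\diag(1,1,\sigma)$ as $\sigma\downarrow0$, that is, as $\nu\downarrow2$.
\end{theorem}

\begin{proof}
Work in an eigenbasis and fix $i$. Let $A=\|\bs u\|\hat g_i$ and $A'=\|\bs g\|\hat u_i$, so that $\bs r_K[i]=c^K(\kappa A-A')$. The variables $c^KA$ and $c^KA'$ have the same law. The triangle inequality in $L^2$ gives
\begin{align}
(1-\kappa)^2\E[c^{2K}A^2]\leq V_K[i,i]\leq(1+\kappa)^2\E[c^{2K}A^2].
\label{eq:mink}
\end{align}
Given $\bs g$, the vector $\bs u$ is $N(\rho\bs g,\beta^2\Sigma)$. With $J_i=\E[(\hat{\bs g}^\top\Sigma\hat{\bs g})\hat g_i^2]$, it follows that
\[
\E A^2=\rho^2\lambda_i+\beta^2\tau\delta_i=M[i,i],\qquad
\E[c^2A^2]=\E[\langle\bs u,\hat{\bs g}\rangle^2\hat g_i^2]=\rho^2\lambda_i+\beta^2J_i .
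\]
Gaussian integration by parts for the Lipschitz vector field $\bs g\mapsto\hat g_i^2\bs g$ yields
\begin{align}
\lambda_i=\E\langle\bs g,\hat g_i^2\bs g\rangle=\sum_k\lambda_k\E\,\partial_k(\hat g_i^2g_k)=(\tau+2\lambda_i)\delta_i-2J_i .
\label{eq:stein}
\end{align}
In particular $\tau\delta_i\leq\lambda_i+2J_i$, so $\E A^2\leq\lambda_i+2\beta^2J_i\leq\E[c^2A^2]/\omega$. Jensen's inequality for the probability measure weighted by $A^2$ now gives
\[
\omega^K\E A^2\leq\E[c^{2K}A^2]\leq\E A^2 .
\]
With (\ref{eq:mink}), this proves the bounds on $V_K$. Since $J_i\geq0$, (\ref{eq:stein}) also gives
\begin{align}
\tau S\succeq\frac\nu{\nu+2}\Sigma\succeq\frac13\Sigma,
\label{eq:Slower}
\end{align}
which completes (a). It follows that $R_K^2$ is within a factor $\gamma^{-2}$ of $\max_iM[i,i]/\min_iM[i,i]$, in any basis.

For (b), rescale $\Sigma$ so that $\lambda_1\lambda_d=1$. Define
\[
\varphi(s)=\frac{1-s}{[(1+\lambda_1s)(1+\lambda_ds)]^{3/2}},\qquad \Pi(s)=\prod_{1<k<d}(1+\lambda_ks)^{-1/2}.
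\]
We have $\varphi(1/s)/s^2=-\varphi(s)$, and $\Pi$ is nonincreasing. By (\ref{eq:delta}),
\[
\frac{\delta_1}{\sqrt{\lambda_1}}-\frac{\delta_d}{\sqrt{\lambda_d}}
=\frac{\sqrt{\lambda_1}-\sqrt{\lambda_d}}2\int_0^1\varphi(s)\big[\Pi(s)-\Pi(1/s)\big]\,ds\geq0,
\]
with equality for $d=2$. Both $\delta_1/\delta_d$ and $\lambda_1/\lambda_d$ are therefore at least $R_0=\sqrt{\lambda_1/\lambda_d}$, and so is $M[1,1]/M[d,d]$. For $d=2$, part (a) bounds the latter ratio above by $3R_0/\beta^2$. This proves (b).

For (c), Bernoulli's inequality gives $1+\lambda_ks\geq(1+\lambda_1s)^{\lambda_k/\lambda_1}$. Hence
\[
\tau\delta_i\leq\frac{\tau\lambda_i}2\int_0^\infty(1+\lambda_1s)^{-\nu/2}ds=\frac{\nu}{\nu-2}\lambda_i .
\]
Together with (\ref{eq:Slower}), this gives $\frac\nu{\nu+2}\Sigma\preceq M\preceq\frac\nu{\nu-2}\Sigma$, and the first claim follows. For $\Sigma=\diag(1,1,\sigma)$ we have $\delta_3\leq\delta_1=\delta_2\leq1/2$, while
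\[
\frac{\delta_3}{\sigma}=\frac12\int_0^\infty\frac{ds}{(1+s)(1+\sigma s)^{3/2}}\to\infty .
\]
Thus $M[1,1]/M[3,3]=o(1/\sigma)=o(R_0^2)$.
\end{proof}

\subsection{Many projections}

For fixed $\epsilon>0$, all the stationary stepsizes tend to $\eta/\sqrt{\bar\epsilon}$ as $K\to\infty$, in agreement with \cite{Aida}. The last theorem shows that this is entirely due to the floor $\bar\epsilon$. Its proof is in Appendix~\ref{app:large}.

\begin{theorem}\label{thm:large}
Suppose the noise is white Gaussian. As $K\to\infty$ through integers of either parity,
\[
\frac{V_K}{\tr V_K}\to\frac{\E[\|\bs g\|^d\bs g\bs g^\top]}{\E\|\bs g\|^{d+2}} .
\]
For diagonal $\Sigma$ with $\lambda_1>\lambda_d$, the limit $R_\infty=\lim_KR_K$ exceeds $R_0$. Furthermore, $R_\infty/R_0\to\sqrt{d+1}$ as $\lambda_2/\lambda_1\to0$ with $d$ fixed.
\end{theorem}

\section{Implications for Experiments}

We have not run experiments, but the analysis identifies a baseline that is worth testing. Under white Gaussian noise of large effective rank, (\ref{eq:sandwich}) shows that Aida with $K=2$ and $\beta_1\geq1/2$ has the stationary stepsizes of AdaBelief with parameters
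\begin{align}
\Big(\frac{\eta}{1-\beta_1^2},\ \frac{\epsilon}{(1-\beta_1^2)^2}\Big),
\label{eq:equiv}
\end{align}
up to a factor $1+O(1/\nu)$. This does not require a diagonal $\Sigma$. For $\beta_1=0.9$, it multiplies $\eta$ by about $5.3$ and $\epsilon$ by about $28$.

\begin{table}[h]
\caption{Settings of Aida ($K=2$) in \cite{Aida} and the matching AdaBelief settings (\ref{eq:equiv}).}
\label{tab:equiv}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
task&$\beta_1$&Aida $(\eta_0,\epsilon)$&matching AdaBelief $(\eta_0,\epsilon)$&$\eta_0$ tested for AdaBelief\\ \hline
transformer&0.9&$(10^{-3},10^{-16})$&$(5.3\cdot10^{-3},\,2.8\cdot10^{-15})$&$10^{-3}$\\ \hline
LSTM&0.9&$(10^{-3},10^{-16})$&$(5.3\cdot10^{-3},\,2.8\cdot10^{-15})$&$10^{-3},\,10^{-2}$\\ \hline
VGG, ResNet&0.9&$(10^{-3},10^{-9})$&$(5.3\cdot10^{-3},\,2.8\cdot10^{-8})$&$10^{-3}$\\ \hline
WGAN-GP&0.5&$(2\cdot10^{-4},10^{-12})$&$(2.7\cdot10^{-4},\,1.8\cdot10^{-12})$&$2\cdot10^{-4}$\\ \hline
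\end{tabular}
\end{table}

Table~\ref{tab:equiv} shows that none of the matching settings was in the search grids of \cite{Aida}. Running them would measure how much of the reported gain requires the projections, which add about $25\%$ to the time per epoch. Our theorems do not decide that outcome. They concern the mean second momentum once the signal has vanished, and they leave out both the early phase of training and the fluctuations of $\bs v_t$ at fixed $\beta_2$.

\section{Conclusions}

We have separated the effect of Aida's projections from the effect of $\epsilon$. Under white Gaussian noise with independent coordinates of unequal variance, an even number of projections always widens the stepsize range within a layer if and only if $2K\beta_1^2\geq1$. In wide layers the change is small, and its leading term is set by the kurtosis and the temporal correlation of the noise. An odd number of projections can take the square root of the range, but only when the noise has effective rank at most about two. In the white Gaussian model, the compact stepsizes that $K=2$ produces within a layer are therefore due to a larger effective $\epsilon$, and a constant multiplier makes them more compact still.

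\appendices

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Let $\bs m_t^\circ=(1-\beta)\sum_{j\geq0}\beta^j\bs n_{t-j}$, and let $\bs r_t^\circ$ be the residual of the pair $(\bs m_t^\circ,\bs n_t)$. By (\ref{eq:model}), $(\bs m_t,\bs g_t)-(\bs m_t^\circ,\bs n_t)\to\bs0$ in $L^2$. The law of $(\bs m_t^\circ,\bs n_t)$ does not depend on $t$, and the map (\ref{eq:closed}) is continuous almost everywhere for this law. Hence $\bs r_{K,t}-\bs r_t^\circ\to\bs0$ in probability. The bound $\|\bs r_{K,t}\|\leq\|\bs m_t-\bs g_t\|$ makes the squared norms uniformly integrable, so the convergence also holds in $L^2$.

Unrolling (\ref{eq:aida}) gives
\[
\tilde{\bs v}_t-\bar\epsilon=\frac{1-\beta_2}{1-\beta_2^t}\sum_{j=0}^{t-1}\beta_2^j\,\bs r_{K,t-j}^2 .
\]
Its difference from $(1-\beta_2)\sum_{j\geq0}\beta_2^j(\bs r_{t-j}^\circ)^2$ therefore tends to zero in $L^1$. The latter process is stationary, and its mean is the diagonal of $V_K$. As $\beta_2\uparrow1$ it converges to that mean in $L^1$, by the ergodic theorem and because Ces\`aro convergence implies Abel convergence. \qed

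\section{Proof of Theorem~\ref{thm:large}}\label{app:large}

Write $\bs u=a\bs w'$ and $\bs g=b\bs w$, with $a,b>0$ and unit vectors $\bs w',\bs w$. Let $p$ be the density of $(\bs u,\bs g)$. Put $\bs e=\kappa a\bs w'-b\bs w$ for even $K$ and $\bs e=\kappa a\bs w-b\bs w'$ for odd $K$. Then
\[
V_K=\iint\langle\bs w',\bs w\rangle^{2K}\,\Psi(\bs w',\bs w)\,d\bs w'\,d\bs w,\qquad
\Psi(\bs w',\bs w)=\int_0^\infty\!\!\int_0^\infty\bs e\bs e^\top p(a\bs w',b\bs w)(ab)^{d-1}\,da\,db .
\]
The function $\Psi$ is continuous and depends on $K$ only through its parity. The total mass of the measure $\langle\bs w',\bs w\rangle^{2K}d\bs w'$ does not depend on $\bs w$. After division by this mass, the measure converges weakly to the uniform law on $\{\bs w,-\bs w\}$.

At $\bs w'=\pm\bs w$, both parities give $\bs e\bs e^\top=(\kappa a\mp b)^2\bs w\bs w^\top$, and
\[
p(\pm a\bs w,b\bs w)\propto\exp\Big(-\frac{a^2\mp2\rho ab+b^2}{2\beta^2}\,\bs w^\top\Sigma^{-1}\bs w\Big).
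\]
Rescaling $(a,b)$ by $(\bs w^\top\Sigma^{-1}\bs w)^{1/2}$ shows that $V_K$, divided by the mass, converges to a positive multiple of
\[
\int\bs w\bs w^\top(\bs w^\top\Sigma^{-1}\bs w)^{-(d+1)}\,d\bs w .
\]
In polar coordinates, $\E[\|\bs g\|^d\bs g\bs g^\top]$ is a positive multiple of the same integral. This proves the limit.

For diagonal $\Sigma$, the $i$th diagonal entry of the limit is proportional to $\lambda_i\E[Q^{d/2}X_i^2]$, where $Q=\sum_k\lambda_kX_k^2$. Let $\tilde Q$ be obtained from $Q$ by exchanging $X_i$ and $X_j$, so that $Q-\tilde Q=(\lambda_i-\lambda_j)(X_i^2-X_j^2)$. For $\lambda_i>\lambda_j$,
\[
\E[Q^{d/2}(X_i^2-X_j^2)]=\tfrac12\E[(Q^{d/2}-\tilde Q^{d/2})(X_i^2-X_j^2)]>0 .
\]
Hence $R_\infty^2/R_0^2=\E[Q^{d/2}X_1^2]/\E[Q^{d/2}X_d^2]>1$. As $\lambda_2/\lambda_1\to0$, this ratio tends to $\E|X_1|^{d+2}/\E|X_1|^d=d+1$. \qed

\end{document}
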